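# Distributions of covariances in random linear neuronal networks: exact law, universality, and the limit of self-averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field theory links the spread of integral covariances in a random linear network of $N$ neurons to the variance $\sigma^2/N$ of its connections. We determine how close to the critical point $\sigma=1$ this link holds. For centered Gaussian connections we obtain the exact joint law of the covariances of $k$ neurons, for every even $k\le N/2$ and every $\sigma>0$. We then prove limit theorems for the whole distribution of covariances in one network. They assume independent, identically distributed connections with all moments finite, $\sigma$ bounded away from zero, and a mean feedback bounded away from its own critical value. The predicted mean and width of cross-covariances are correct whenever $\sqrt N(1-\sigma^2)\to\infty$, however slowly, while the variance of auto-covariances needs an additional fourth-cumulant term. If $\sqrt N(1-\sigma^2)$ has a finite limit, the covariance matrix, defined through the static response, follows an explicit universal law. Its entries then have a non-Gaussian histogram and self-averaging fails.

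---

Covariances between cortical neurons are small on average, a fact explained by inhibitory feedback [1], but they differ strongly from pair to pair. Dahmen, Diesmann, and Helias [2] traced this spread to the disorder of the connections. They derived the mean and variance of covariances in a linear random network and inverted the result to estimate the distance of motor cortex from instability. Their calculation assumes self-averaging, truncates the cumulants of the connections, and evaluates a field integral at its saddle point. It has since been developed further and extended to structured networks [3]. The spectrum of the same covariance matrix is known for $N\to\infty$ at fixed subcritical coupling [4], and nonlinear networks have been related to equivalent linear ones [5].

Because the data point to a nearly critical network, it matters how small the distance to criticality may be at given $N$. Local laws control the resolvent of a random connectivity matrix down to distances $N^{-1/2+a}$ with $a>0$ [6]. In this range Feng [7] obtained the spectrum of the equal-time covariance. At distance $N^{-1/2}$, the eigenvalues of the connectivity are universal, and for Gaussian weights there are optimal bounds on the least singular value of the shifted matrix [8]. The work closest to our exact calculation is that of Bousseyroux, Bouchaud, and Potters [9]. They used a Schur complement to find the law of one diagonal resolvent entry of a complex Gaussian matrix, including its critical limit. To our knowledge, neither the joint law of covariances nor the precise point at which they cease to self-average has been determined.

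We answer both questions. Theorem 1 gives the finite-size law for centered Gaussian connections. Theorem 2 gives, for general independent and identically distributed connections, the full distribution at distances much larger than $N^{-1/2}$. It proves the formulas of [2] for cross-covariances without any power or logarithm to spare, and it corrects the variance of auto-covariances. Theorem 3 gives the universal law at distance of order $N^{-1/2}$ and shows that the range of Theorem 2 is optimal.

The proofs combine a block version of the Schur complement in [9], a known duality for moments of determinants [10], and Lindeberg's replacement method [11]. As in Tao and Vu [12], we build a cutoff into the test function, and we use the interpolation of Knowles and Yin [13]. No local law is needed.

For a stable linear network driven by white noise of unit strength, the integral covariances are

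$$c=(1-W)^{-1}(1-W^{\mathrm T})^{-1},\qquad W_{ij}=\mu+s\,x_{ij},\qquad s=\sigma/\sqrt N. \tag{1}$$

A uniform noise strength $D$ only multiplies $c$. We take (1) as the definition of $c$ whenever $1-W$ is invertible, and set $c=0$ otherwise. The $N^2$ entries of $X=(x_{ij})$ are independent copies of a fixed real variable $x$ with mean $0$, variance $1$, and all moments finite. Its fourth cumulant is $\kappa=\langle x^4\rangle-3$. The parameters $\sigma>0$ and $\mu$ may depend on $N$, subject to

$$(1-N\mu)^{-2}\to\Gamma\in[0,\infty). \tag{2}$$

This includes inhibitory Erdős–Rényi networks with fixed connection probability and weights of order $N^{-1/2}$, for which $\Gamma=0$.

Brackets denote expectations. A bar denotes the average over neurons $i$, or over pairs $i\ne j$, in one network, and $\delta c$ is the deviation from that average. With $\varepsilon=1-\sigma^2$, the predictions of [2] are, to leading order,

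$$\overline{c_{ii}}\simeq\frac1\varepsilon,\qquad \overline{c_{ij}}\simeq\frac{\Gamma-1}{N\varepsilon},\qquad \overline{\delta c_{ij}^2}\simeq\frac{1-\varepsilon^2}{N\varepsilon^4},\qquad \overline{\delta c_{ii}^2}\simeq2\,\overline{\delta c_{ij}^2}. \tag{3}$$

We write $A_{[k]}$ for the upper left $k\times k$ block of a matrix, $\Rightarrow$ for convergence in law, and $\Delta(y)=\prod_{r<r'}(y_r-y_{r'})$. Constants in $O(\cdot)$ and $\lesssim$ do not depend on $N$ or on neuron indices.

The mean connection will be restored at the end, so we begin with $G=(1-sX)^{-1}$ and $C=GG^{\mathrm T}$. Split the network into $k$ observed and $n=N-k$ remaining neurons, with corresponding blocks $X^{11},X^{12},X^{21},X^{22}$. Put

$$Z=sX^{12}(1-sX^{22})^{-1},\qquad P=(1+ZZ^{\mathrm T})^{-1},\qquad S=1-s(X^{11}+ZX^{21}).$$

Since $(1,Z)(1-sX)=(S,0)$, the first $k$ rows of $G$ are $S^{-1}(1,Z)$. Hence $G_{[k]}=S^{-1}$ and $(C_{[k]})^{-1}=S^{\mathrm T}PS$.

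Let $x$ be Gaussian, $k=2l$, and $N\ge2k$. The matrix $Z$ is independent of the first $k$ columns of $X$. Therefore

$$S=1-sP^{-1/2}\Xi,\qquad (C_{[k]})^{-1}=(P^{1/2}-s\Xi)^{\mathrm T}(P^{1/2}-s\Xi), \tag{4}$$

where $\Xi$ is a $k\times k$ matrix of independent standard Gaussians, independent of $P$.

To find the law of $Z$, set $B=1-sX^{22}$ and substitute $sX^{12}=ZB$. The density of $Z$ is proportional to

$$\int dB\,|\det B|^k\exp\Big(-\frac{\|ZB\|_F^2+\|B-1\|_F^2}{2s^2}\Big).$$

Let $A=(1+Z^{\mathrm T}Z)^{-1/2}$. The eigenvalues of $A^2$ are those of $P$ together with $N-2k$ ones. With $B=AB'$, the numerator in the exponent becomes $\|B'-A\|_F^2+n-\operatorname{tr}A^2$. The density is thus proportional to

$$(\det P)^{N/2}\,e^{\operatorname{tr}P/(2s^2)}\,\big\langle\det(A+sX')^{k}\big\rangle, \tag{5}$$

with a standard Gaussian $n\times n$ matrix $X'$.

The last factor is given by a duality of the type described in [10]. If $a_j$ are the eigenvalues of $A$, then

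$$\big\langle\det(A+sX')^{2l}\big\rangle\propto\int_{\mathbb R_+^l}dy\,\Delta(y)^4\prod_{r=1}^l\Big[e^{-y_r}\prod_{j=1}^n(a_j^2+s^2y_r)\Big]. \tag{6}$$

We recall the proof. By orthogonal invariance $A$ may be taken diagonal. Write the $2l$ determinants as an integral over Grassmann variables $\bar\psi_j^\alpha,\psi_j^\alpha$. The average over $X'$ produces

$$\exp\Big(s^2\sum_{\alpha<\beta}\sum_i\bar\psi_i^\alpha\bar\psi_i^\beta\sum_j\psi_j^\beta\psi_j^\alpha\Big).$$

Decouple each term by $e^{UV}=\langle e^{bU+\bar bV}\rangle$, with a standard complex Gaussian $b=b_{\alpha\beta}$. The Grassmann integral now factorizes over $j$. A unitary congruence brings the antisymmetric matrix $(b_{\alpha\beta})$ to $2\times2$ blocks with entries $\pm\sqrt{y_r}$, and the $y_r$ have density proportional to $\Delta(y)^4e^{-\sum y_r}$ [14]. The corresponding change of Grassmann variables has unit Jacobian and preserves $\sum_\alpha\bar\psi^\alpha_j\psi^\alpha_j$. Block $r$ contributes $a_j^2+s^2y_r$, which proves (6).

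Passing from $Z$ to $ZZ^{\mathrm T}=P^{-1}-1$ introduces the Wishart factor $\det(ZZ^{\mathrm T})^{(N-2k-1)/2}$. Passing on to $P$ introduces $(\det P)^{-k-1}$. Together with (5) and (6), and a rescaling of $y$, this proves the first result.

**Theorem 1.** *Let $x$ be Gaussian, $\mu=0$, $\sigma>0$, $k=2l$, and $N\ge2k$. Then $(c_{[k]})^{-1}$ is given by (4), where $P$ has on the symmetric matrices $0<P<1$ a density proportional to*

$$(\det P)^{-1/2}\det(1-P)^{(N-2k-1)/2}\,e^{N\operatorname{tr}P/(2\sigma^2)}\,J(P), \tag{7}$$

$$J(P)=\int_{\mathbb R_+^l}dy\,\Delta(y)^4\prod_{r=1}^l\det(P+y_r)\,(1+y_r)^{N-2k}e^{-Ny_r/\sigma^2}.$$

Odd numbers of neurons follow as marginals. The inverse of a shifted square Gaussian matrix has infinite second moment, so (4) also shows that $\langle c_{ii}\rangle=\infty$. The predictions (3) must therefore be read as statements in probability.

For large networks the relevant variable is $t_N=\sqrt N\varepsilon$. We consider two regimes, each with its own scale $\eta$:

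- **(A)** $t_N\to\infty$ and $\sigma\to\sigma_0\in(0,1]$. Here $\eta=\varepsilon$, and we put $\varepsilon_0=1-\sigma_0^2$.
- **(B)** $t_N\to t\in\mathbb R$. Here $\eta=N^{-1/2}$.

In both regimes we define rescaled responses and covariances by

$$\tau=\sqrt N\eta,\qquad\theta=(N\eta)^{-1/2},\qquad g=(G-1)/\theta,\qquad h=\tau(\eta C-1).$$

For large $N$ we have $\tau\ge1$ and $N^{-1/2}\le\theta\le N^{-1/4}$. To take limits in (7), we use that log-concave functions converging pointwise to a Gaussian are eventually bounded by a constant times $e^{-|u|}$.

In regime (A), substitute $P=\varepsilon+\sigma^2H/\sqrt N$. The second and third factors of (7) give, for each eigenvalue $u$ of $H$, the log-concave weight

$$(1-u/\sqrt N)_+^{(N-2k-1)/2}e^{\sqrt Nu/2}\to e^{-u^2/4}.$$

The ratio $J(P)/J(\varepsilon1)$ lies between $(1-\|H\|/t_N)_+^{kl}$ and $(1+\|H\|/t_N)^{kl}$. It therefore tends to $1$ and is polynomially bounded. The remaining weight $(1+\sigma^2u/t_N)^{-1/2}$ tends to $1$ and is at most $\sqrt2$ for $u\ge-t_N/(2\sigma^2)$. Below that point its singularity is integrable, and the exponential bound makes the contribution $O(t_Ne^{-t_N/4})$.

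By dominated convergence, $H$ tends in law to a symmetric matrix with independent centered Gaussian entries of variance $1+\delta_{ij}$, again denoted $H$. Equation (4) gives

$$\sqrt N\big((C_{[k]})^{-1}-\varepsilon\big)\Rightarrow\sigma_0^2H-\sigma_0\sqrt{\varepsilon_0}\,(\Xi+\Xi^{\mathrm T}).$$

Since $\sigma_0^4+2\sigma_0^2\varepsilon_0=1-\varepsilon_0^2$ and $\tau\to\infty$, inversion yields, for Gaussian weights,

$$h_{[k]}\Rightarrow\sqrt{1-\varepsilon_0^2}\;H. \tag{8}$$

In regime (B), substitute $P=p/\sqrt N$ and $y_r=u_r/\sqrt N$. The log-concave weights now converge as

$$(1-u/\sqrt N)_+^{(N-2k-1)/2}e^{\sqrt Nu/(2\sigma^2)}\to e^{tu/2-u^2/4},$$

$$(1+u/\sqrt N)_+^{N-2k}e^{-\sqrt Nu/\sigma^2}\to e^{-tu-u^2/2}.$$

Apart from a constant, the other factors are $(\det p)^{-1/2}$ and a fixed polynomial, so dominated convergence applies again. In (4), the term $s\Xi$ is smaller than $P^{1/2}$ by a factor of order $N^{-1/4}$. Hence $C_{[k]}/\sqrt N\Rightarrow\mathcal C_{[k]}=p^{-1}$, where $p>0$ has density

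$$f_k(p)\propto(\det p)^{-1/2}\,e^{-\frac14\operatorname{tr}(p-t)^2}\int_{\mathbb R_+^l}du\,\Delta(u)^4\prod_{r=1}^l\det(p+u_r)\,e^{-tu_r-u_r^2/2}. \tag{9}$$

These limits are consistent in $k$ and define an infinite array $\mathcal C$. In both regimes $h_{[k]}$ is tight. So is $g_{[k]}$, because $P/\eta$ has a positive definite limit and (4) then shows that $(S-1)/\theta$ is tight.

We next remove the assumption of Gaussian weights. Add the population vector $e_0=N^{-1/2}(1,\dots,1)^{\mathrm T}$ to the coordinate vectors, and write $A_{ij}=e_i^{\mathrm T}Ae_j$ for $0\le i,j\le N$. Direct connections and the total squared input weight of a neuron have a non-universal effect, which we subtract:

$$\hat g_{ij}=g_{ij}-\sigma\sqrt\eta\,x_{ij},\qquad\hat h_{ij}=h_{ij}-\sigma\eta(x_{ij}+x_{ji})-\sigma^2\eta\,\rho_i\delta_{ij}, \tag{10}$$

where $\rho_i=N^{-1/2}\sum_b(x_{ib}^2-1)$. Nothing is subtracted if an index is $0$.

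Let $Y_\alpha$ run through all $\hat g_{ij}$ and $\hat h_{ij}$. Set $w_\alpha=N^{-1}$ for $\hat h_{11},\dots,\hat h_{NN}$ and $w_\alpha=N^{-2}$ otherwise. For an integer $q\ge200$ define

$$\Phi=\sum_\alpha w_\alpha(1+Y_\alpha^2)^q,$$

with $\Phi=\infty$ if $1-sX$ is singular. A test function will mean a smooth function that is bounded together with its first three derivatives.

**Lemma.** *In both regimes and for every admissible law of $x$:*

*(i) $\Phi$ is tight, and so is each $Y_\alpha$ with fixed indices.*

*(ii) If $f$ is a test function of finitely many $Y_\alpha$ with fixed indices, then $\langle f\rangle-\langle f\rangle_{\mathrm{Gauss}}\to0$.*

*(iii) If $f$ is a test function of $\hat h_{[k]}$ and $\psi$ is one of $(X_{[k]},\rho_1,\dots,\rho_k)$, then $\operatorname{Cov}(f,\psi)\to0$.*

We first prove (i) for Gaussian weights. Let $A$ be $g$ or $h$. Its law is unchanged under conjugation by an independent Haar orthogonal matrix $O$. Generate the first two columns $o_1,o_2$ of $O$ by Gram–Schmidt from Gaussian vectors $\xi,\xi'$, and let $\xi'_\perp$ be the part of $\xi'$ orthogonal to $\xi$. Put $U_1=o_1^{\mathrm T}Ao_1$ and $U_2=o_1^{\mathrm T}Ao_2$.

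Given $A$, the variables $|\xi|^2U_1$ and $|\xi|^3|\xi'_\perp|U_2$ are Gaussian polynomials of degree at most four, and the prefactors are independent of $(o_1,o_2)$. The $L^{2q}$ norm of such a polynomial is at most a dimension-free constant times its $L^2$ norm [15]. Since the $L^{2q}$ norm of a prefactor is at least its $L^2$ norm, we get $\|U_j\|_{2q}\lesssim\|U_j\|_2$ conditionally on $A$. By the Paley–Zygmund inequality, $|U_j|\ge\|U_j\|_2/2$ with conditional probability bounded below.

Unconditionally, $U_1$ and $U_2$ have the laws of $A_{11}$ and $A_{12}$, which are tight. Hence the conditional norms are tight. Every entry of $O^{\mathrm T}AO$, including those with index $0$, has the conditional law of $U_1\cos\varphi+U_2\sin\varphi$ for some $\varphi$. The terms subtracted in (10) have bounded moments, and $\sum w_\alpha=O(1)$. Markov's inequality now gives (i) for Gaussian weights.

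The comparison with other weights rests on the small influence of each connection. Fix $a,b\ge1$, and write $\partial=\partial_{ab}=\partial/\partial x_{ab}$ and $z=sG_{ba}$. From $\partial G=sGe_ae_b^{\mathrm T}G$ we obtain

$$\begin{aligned}
\partial g_{ij}&=(s/\theta)G_{ia}G_{bj},&\partial h_{ij}&=s\tau\eta\,(G_{ia}C_{bj}+G_{ja}C_{bi}),\\
\partial^2g&=2z\,\partial g,&\partial^2h&=2z\,\partial h+2V,\\
\partial^3g&=6z^2\partial g,&\partial^3h&=6z^2\partial h+12zV,
\end{aligned} \tag{11}$$

where $V_{ij}=s^2\tau\eta\,C_{bb}G_{ia}G_{ja}$. For a variable $Y_\alpha$ with indices $i,j$ define

$$\omega_\alpha=\begin{cases}N^{-1/4}&\text{if }i=j=a=b,\\ N^{-1/2}&\text{otherwise, if }a=b\text{ or }\{i,j\}\cap\{a,b\}\ne\emptyset,\\ N^{-3/4}&\text{in all other cases.}\end{cases}$$

Counting cases gives, uniformly in $\alpha$ and $a$,

$$\sum_{a,b}\omega_\alpha^3\lesssim N^{-1/4},\qquad\sum_b\omega_\alpha^2\lesssim1,\qquad\sum_b\omega_\alpha\lesssim\sqrt N. \tag{12}$$

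Let $L=N^{1/100}$, and suppose that all $|x_{ij}|\le L$, $|\rho_i|\le2L$, and $|Y_\alpha|\le L$. Then, for $0\le i,j\le N$,

$$G_{ij}=\delta_{ij}+O(L\theta),\qquad\tau\eta\,C_{ij}=\tau\delta_{ij}+O(L). \tag{13}$$

The overlap $e_0^{\mathrm T}e_j=N^{-1/2}$ is absorbed in these errors. Using $s/\theta=\sigma\sqrt\eta$, $s\tau=\sigma\eta$, $\tau\theta\le1$, and $\tau\theta^2=N^{-1/2}$, we find $z=O(L\omega_\alpha)$ and

$$\begin{aligned}
\partial g_{ij}&=\sigma\sqrt\eta\,\delta_{ia}\delta_{jb}+O(L^2\omega_\alpha),\\
\partial h_{ij}&=\sigma\eta\,(\delta_{ia}\delta_{jb}+\delta_{ja}\delta_{ib})+O(L^2\omega_\alpha),\\
V_{ij}&=\sigma^2\eta N^{-1/2}\delta_{ia}\delta_{ja}+O(L^3\omega_\alpha^2).
\end{aligned}$$

The subtractions (10) cancel these explicit terms wherever they occur in (11) without a factor $z$. The derivative of $\rho_a$ adds only $O(LN^{-1/2})$ to $\partial\hat h_{aa}$. Where the explicit terms are multiplied by $z$, there are two cases:

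- If $a\ne b$, then $\omega_\alpha=N^{-1/2}$ and $z\sqrt\eta=O(L/N)$.
- If $a=b$, then $i=j=a$, $\omega_\alpha=N^{-1/4}$, and $z=O(N^{-1/2})$.

In both cases $z\sqrt\eta=O(L\omega_\alpha^2)$. Consequently

$$|\partial^rY_\alpha|\lesssim(L^2\omega_\alpha)^r,\qquad r=1,2,3. \tag{14}$$

A cutoff enforces the bound on $Y$ needed for (14). Take a smooth $\chi$ with $0\le\chi\le1$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For fixed $M$ put $F=f\,\chi(\Phi/M)$. This is a bounded smooth function of $X$, because $\Phi$ diverges as $1-sX$ becomes singular. On $\Phi\le2M$ we have $|Y_\alpha|\lesssim N^{1/q}$, and hence $|Y_\alpha|\le L-1$ for large $N$.

Call $X$ regular if all $|x_{ij}|$, $|\rho_i|$, and $|N^{-1/2}\sum_bx_{ib}|$ are at most $L$. For independent standardized entries with uniformly bounded moments, this has probability $1-O(N^{-10})$ by the inequalities of Markov and Rosenthal.

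Start from a regular $X$ and let $x_{ab}$ run through $[-L,L]$. If $\Phi>2M$ on this whole segment, $F$ and its derivatives vanish there. Otherwise, apply (14) and continuity from a point with $\Phi\le2M$. Every $Y_\alpha$ then varies by only $O(L^3N^{-1/4})$ on the segment, so it stays below $L$ in modulus and no singular point is met. In particular $\Phi(X)=O(1)$. Define

$$\pi_\alpha=w_\alpha\big(1+Y_\alpha(X)^2\big)^q+\mathbf 1\{Y_\alpha\text{ is an argument of }f\}.$$

These weights have total mass $O(1)$ and do not depend on $a,b$. Each derivative of $(1+y^2)^q$ is bounded by a constant times the function itself. The chain rule, (14), and Hölder's inequality therefore give, on the whole segment,

$$|\partial_{ab}^rF|\lesssim L^{2r}\sum_\alpha\pi_\alpha\omega_\alpha^r,\qquad r=1,2,3. \tag{15}$$

Now let $X^\vartheta$ have independent entries, each distributed as $x$ with probability $\vartheta$ and as a standard Gaussian $\xi$ otherwise. Then

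$$\frac d{d\vartheta}\langle F(X^\vartheta)\rangle=\sum_{a,b}\big\langle F(X^\vartheta_{ab\to x})-F(X^\vartheta_{ab\to\xi})\big\rangle,$$

where the subscript replaces one entry by a fresh variable. At a cost of $O(N^{-8})$, restrict to regular $X^\vartheta$ and to $|x|,|\xi|\le L$. Expand in the replaced entry around zero to second order. The coefficients are bounded by (15), and the truncated moments of $x$ and $\xi$ up to order two agree within $O(N^{-10})$. By (12) and (15) the remainders sum to $O(L^6N^{-1/4})$. Thus

$$\langle F\rangle-\langle F\rangle_{\mathrm{Gauss}}=O(L^6N^{-1/4})\to0.$$

With $f=1$ this transfers the tightness of $\Phi$ from Gaussian to general weights. Letting $M\to\infty$ then proves (ii), and with it the rest of (i).

For (iii), let $X^\vartheta$ instead arise from $X$ by resampling each entry independently with probability $\vartheta$. Differentiating $\langle\psi(X)F(X^\vartheta)\rangle$ gives the usual resampling identity

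$$\operatorname{Cov}(\psi,F)=\frac12\int_0^1d\vartheta\sum_{a\le k}\sum_b\big\langle D_{ab}\psi(X)\,D_{ab}F(X^\vartheta)\big\rangle.$$

Here $D_{ab}F(X)=F(X_{ab\to x})-F(X_{ab\to x'})$ with two fresh copies $x,x'$. Again restrict to regular matrices and $|x|,|x'|\le L$. The terms with $b\le k$ are $O(L^3N^{-1/4})$. For $b>k$,

$$D_{ab}\psi=\frac{x^2-x'^2}{\sqrt N}\frac{\partial\psi}{\partial\rho_a}+O\Big(\frac{L^4}N\Big),\qquad D_{ab}F=(x-x')\,\partial_{ab}F+O\Big(L^6\sum_\alpha\pi_\alpha\omega_\alpha^2\Big).$$

By (12), the errors contribute $O(L^8N^{-1/2})$ in total. Since $\partial\psi/\partial\rho_a$ does not depend on $b$, it remains to show that $N^{-1/2}\sum_b\partial_{ab}F\to0$ in mean on the regular event. From (11),

$$\sum_b\partial_{ab}g_{ij}=\frac\sigma\theta G_{ia}G_{0j},\qquad\sum_b\partial_{ab}h_{ij}=\sigma\tau\eta\,(G_{ia}C_{0j}+G_{ja}C_{0i}).$$

With (13) and the bound on row sums, this gives $\sum_b\partial_{ab}Y_\alpha=O(L^2)$ unless $\{i,j\}=\{0,a\}$. In that case the sum is $O(\sqrt N)$. The finitely many exceptional $Y_\alpha$ are tight and are not arguments of $f$, so their $\pi_\alpha$ tend to zero in probability. Since $|\partial F/\partial Y_\alpha|\lesssim\pi_\alpha\mathbf 1\{\Phi\le2M\}$, bounded convergence applies. Letting $M\to\infty$ proves (iii) and completes the proof of the Lemma.

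The Lemma identifies the limit in regime (A). For Gaussian weights, the part subtracted from $h_{[k]}$ in (10) converges to a symmetric matrix of independent Gaussian entries with variances $2\sigma_0^2\varepsilon_0^2(1+\delta_{ij})+2\sigma_0^4\varepsilon_0^2\delta_{ij}$. By (iii) we may divide the characteristic function in (8) by that of this part. Because

$$1-\varepsilon_0^2-2\sigma_0^2\varepsilon_0^2=\sigma_0^4(1+2\varepsilon_0),$$

the entries $\hat h_{ij}$, $i\le j\le k$, converge to independent centered Gaussians with variances $\sigma_0^4[(1+2\varepsilon_0)(1+\delta_{ij})-2\varepsilon_0^2\delta_{ij}]$. By (ii) this holds for every admissible $x$.

By the central limit theorem, the $\rho_i$ become independent Gaussians of variance $2+\kappa$, independent of $X_{[k]}$. A second use of (iii) gives $h_{[k]}\Rightarrow\mathcal H_{[k]}$, where

$$\mathcal H_{ij}=\sigma_0\varepsilon_0(x_{ij}+x_{ji})+\zeta_{ij},\qquad\langle\zeta_{ij}^2\rangle=\sigma_0^4\big[(1+2\varepsilon_0)(1+\delta_{ij})+\kappa\varepsilon_0^2\delta_{ij}\big]. \tag{16}$$

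The $\zeta_{ij}=\zeta_{ji}$, $i\le j$, are independent centered Gaussians, independent of the $x_{ij}$. In regime (B) the subtracted terms vanish, so (ii) gives $C_{[k]}/\sqrt N\Rightarrow\mathcal C_{[k]}$ for every admissible $x$.

The mean connection is the rank-one perturbation $me_0e_0^{\mathrm T}$ with $m=N\mu$. By (i), the bounds (13) hold with probability tending to one. By (2), $m/(1-m)$ is bounded. Hence $1-mG_{00}=(1-m)(1+O(L\theta))$, the matrix $1-W$ is invertible, and

$$(1-W)^{-1}=G+\beta\,Ge_0e_0^{\mathrm T}G,\qquad\beta=\frac m{1-mG_{00}}=O(1).$$

For $i,j\ge1$ the difference $c_{ij}-C_{ij}$ equals $\beta(G_{i0}C_{0j}+G_{j0}C_{0i})+\beta^2C_{00}G_{i0}G_{j0}$. It follows that

$$\max_{i,j\ge1}\tau\eta\,|c_{ij}-C_{ij}|=O(L^3N^{-1/4}),\qquad c_{00}=\frac{C_{00}}{(1-mG_{00})^2}=(\Gamma+o(1))\,C_{00}. \tag{17}$$

Thus $\mu$ leaves the limit laws of the entries unchanged. It does enter the mean cross-covariance, through the identity

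$$(N-1)\,\overline{c_{ij}}=c_{00}-\overline{c_{ii}}. \tag{18}$$

The laws of finite blocks determine the histogram in one network. Put $\tilde h=\tau(\eta c-1)$, whose law is invariant under relabeling the neurons. Consider a product of averages $\overline{\phi(\tilde h_{ij})}$ and $\overline{\phi(\tilde h_{ii})}$ with bounded continuous functions $\phi$. Up to $O(1/N)$, its expectation equals that of a single product in which the factors carry disjoint indices.

Suppose that the limit array has independent, identically distributed disjoint blocks, conditionally on some random parameter. Then all joint moments of the averages converge, and the averages converge jointly in law to the corresponding conditional expectations. The same holds jointly with $h_{00}$ if its joint limit with the blocks exists, since relabeling leaves $h_{00}$ fixed. By (i) and (17), $\overline{\tilde h_{ij}^{2q}}$ and $\overline{\tilde h_{ii}^{2q}}$ are tight for every $q$. Truncation therefore extends the conclusion to continuous $\phi$ of polynomial growth.

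In regime (A) disjoint blocks of $\mathcal H$ are independent, so the limits are deterministic. Moreover $\varepsilon C_{00}=1+h_{00}/\tau\to1$. With (16)–(18) we have proved the following.

**Theorem 2.** *Consider the model (1) with (2). Let $\sqrt N(1-\sigma^2)\to\infty$ and $\sigma\to\sigma_0\in(0,1]$. Then every fixed block of $\sqrt N\varepsilon^2(c-\varepsilon^{-1}1)$ converges in law to the corresponding block of (16). The histograms of its off-diagonal and diagonal entries converge in probability, with all moments, to the laws of $\mathcal H_{12}$ and $\mathcal H_{11}$. Furthermore, in probability,*

$$t_N\big(\varepsilon\,\overline{c_{ii}}-1\big)\to0,\qquad N\varepsilon\,\overline{c_{ij}}\to\Gamma-1,$$

$$N\varepsilon^4\,\overline{\delta c_{ij}^2}\to1-\varepsilon_0^2,\qquad N\varepsilon^4\,\overline{\delta c_{ii}^2}\to2(1-\varepsilon_0^2)+\kappa\,\sigma_0^4\varepsilon_0^2.$$

The first three predictions in (3) thus hold throughout regime (A). The fourth misses a term of leading order whenever $\sigma_0<1$ and $\kappa\ne0$. For an Erdős–Rényi network with connection probability $0.1$ one has $\kappa=46/9$, and at $\sigma_0^2=1/2$ this term raises the variance of auto-covariances by about $21\%$. For $\sigma_0=1$ both limiting histograms are Gaussian, whatever the law of the weights.

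In regime (B) the limit array contains a random parameter. We extract it by the spectral argument familiar from rotation-invariant arrays [16], for which it suffices to use Gaussian weights. Let $\lambda_1^N\ge\lambda_2^N\ge\dots$ be the eigenvalues of $C/N^{3/2}$. Their sum $T^N$ is tight by (i). Along a subsequence, and after a Skorokhod coupling, $\lambda_r^N\to\lambda_r$ for each $r$, and $T^N\to\lambda_0+\sum_{r\ge1}\lambda_r$ with $\lambda_0\ge0$.

The eigenvectors can be taken Haar distributed and independent of the eigenvalues. The first $k$ rows of a Haar matrix have the law of $(\xi\xi^{\mathrm T})^{-1/2}\xi$, with a standard Gaussian $k\times N$ matrix $\xi$, and $\xi\xi^{\mathrm T}/N\to1$. So $C_{[k]}/\sqrt N$ has the same limit as the matrix $\sum_r\lambda_r^N\xi_{ir}\xi_{jr}$. The terms with $r>R$ have conditional mean $\delta_{ij}\sum_{r>R}\lambda_r^N$ and conditional variance at most $2(T^N)^2/R$. Hence, in law,

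$$\mathcal C_{ij}=\lambda_0\delta_{ij}+\sum_{r\ge1}\lambda_r\xi_{ir}\xi_{jr}.$$

The density (9) forces $\lambda_0=0$. On the event $\lambda_0\ge1/M$ we have $\|p\|\le M$ for every $k$. For such $p$, the integral in (9) increases when $p$ is doubled. Therefore $f_k(2p)\ge2^{-k/2}e^{-Kk}f_k(p)$ with $K=|t|M/2+3M^2/4$. Doubling has Jacobian $2^{k(k+1)/2}$, so

$$\Pr(\lambda_0\ge1/M)\le\Pr(\|p\|\le M)\le2^{-k^2/2}e^{Kk}\to0\qquad(k\to\infty).$$

The same density shows that $T_1=\sum\lambda_r$ and $T_2=\sum\lambda_r^2$ fluctuate. For $k=2$, the eigenvalues of $p$ have density $|p_1-p_2|(p_1p_2)^{-1/2}$ times a function that is continuous and positive on $[0,\infty)^2$ and has Gaussian decay. Also $\mathcal C_{12}=(p_1^{-1}-p_2^{-1})\sin\varphi\cos\varphi$ with an independent uniform angle. Consequently

$$\big\langle|\mathcal C_{12}|^{1/2}\big\rangle=\infty,\qquad\big\langle(\det\mathcal C_{[2]})^{1/4}\big\rangle<\infty. \tag{19}$$

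Jensen's inequality gives $\langle T_1^{1/2}\rangle\ge\langle T_2^{1/4}\rangle=\infty$, so neither $T_1$ nor $T_2$ is constant.

Given $\lambda$, the positive variable $\det\mathcal C_{[2]}$ has mean $T_1^2-T_2$ and second moment at most $9T_1^4$. Thus $T_2/T_1^2<1$ almost surely. If this ratio were constant, the Paley–Zygmund inequality would give $\langle(\det\mathcal C_{[2]})^{1/4}\rangle\gtrsim\langle T_1^{1/2}\rangle=\infty$, contradicting (19).

Finally, write $e_0=\sqrt{1-k/N}\,e'+N^{-1/2}\sum_{i=1}^ke_i$ with a unit vector $e'$ orthogonal to $e_1,\dots,e_k$. For Gaussian weights, orthogonal invariance and tightness of blocks then show that the index $0$ acts in the limit as one more neuron. By (ii) this holds for all admissible weights. The averaging argument above, conditional on $\lambda$, and Eqs. (17) and (18) complete the proof of the critical law.

**Theorem 3.** *Consider the model (1) with (2), and let $\sqrt N(1-\sigma^2)\to t\in\mathbb R$. For every even $k$, the matrix $\sqrt N(c_{[k]})^{-1}$ converges in law to the density (9), which depends neither on $\mu$ nor on the law of $x$. The limit of $c/\sqrt N$ has the representation*

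$$\mathcal C_{ij}=\sum_{r\ge1}\lambda_r\xi_{ir}\xi_{jr}.$$

*Here the $\xi_{ir}$, $i\ge0$, are independent standard Gaussians, and $\lambda$ is an independent, nonnegative, summable random sequence whose law depends only on $t$.*

*The histogram of the cross-covariances $c_{ij}/\sqrt N$ converges in law, with all moments, to the random distribution with characteristic function $u\mapsto\prod_r(1+\lambda_r^2u^2)^{-1/2}$. Its fourth cumulant $6\sum_r\lambda_r^4$ is almost surely positive. Jointly,*

$$\Big(\frac{\overline{c_{ii}}}{\sqrt N},\ \sqrt N\,\overline{c_{ij}},\ \frac{\overline{\delta c_{ij}^2}}N,\ \frac{\overline{\delta c_{ii}^2}}N\Big)\Rightarrow\big(T_1,\ \Gamma\,\mathcal C_{00}-T_1,\ T_2,\ 2T_2\big).$$

*One has $0<T_2<T_1^2$ almost surely and $\langle T_2^{1/4}\rangle=\infty$. None of $T_1$, $T_2$, and $T_2/T_1^2$ is almost surely constant.*

For a pair of neurons the law is elementary. The integral in (9) is then $a_0\det p+a_1\operatorname{tr}p+a_2$, with

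$$a_0=e^{t^2/2}\int_t^\infty e^{-u^2/2}du,\qquad a_1=1-ta_0,\qquad a_2=a_0-ta_1.$$

These results fix the resolution of the inference proposed in [2], which estimates the distance to criticality by

$$\hat\varepsilon=\Big(1+N\,\overline{\delta c_{ij}^2}\big/\overline{c_{ii}}^{\,2}\Big)^{-1/2}.$$

Theorem 2 gives $\hat\varepsilon/\varepsilon\to1$ in probability. Theorem 3 gives $\sqrt N\hat\varepsilon\Rightarrow T_1/\sqrt{T_2}$, a nonconstant variable that exceeds $1$ even at $\sigma=1$.

Consider any sequence of networks satisfying (2), with $t_N$ bounded below and $\sigma$ bounded away from zero. Applying the two theorems along subsequences shows that *each of $\overline{c_{ii}}$, $\overline{\delta c_{ij}^2}$, and $\hat\varepsilon$ is self-averaging if and only if $\sqrt N(1-\sigma^2)\to\infty$.* Self-averaging means here that the ratio to some deterministic sequence tends to $1$ in probability. Its failure occurs even though every covariance is known exactly.

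Self-averaging outlasts dynamical stability. For centered Gaussian weights, the rightmost eigenvalue of $X/\sqrt N$ has real part $1+(1+o(1))\sqrt{\log N/(8N)}$ in probability [17]. Without delays and with equal time constants, such a network loses stability at $t_N\sim\sqrt{(\log N)/2}$. This point lies inside regime (A), but closer to criticality than any distance $N^{-1/2+a}$. For this network the mean-field formulas therefore hold right up to the instability. In regime (B) it is unstable with probability tending to one, and $c$ describes the covariance of its fixed point under static uncorrelated inputs.

The limit theorems concern dense, statistically homogeneous networks with uniform noise. They give no rate of convergence and do not cover $t_N\to-\infty$. Sparse connectivity, separate excitatory and inhibitory populations, and distance-dependent connections are the natural next cases.
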